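\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bsk}{\boldsymbol k}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\Xn}{\mathbb X_n}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Bounding empirical processes indexed by H\"older classes\\
by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the known rates at which the empirical
measure converges in the integral probability metric of a H\"older ball. For
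smoothness $\alpha$ in dimension $d$, these rates are $n^{-\alpha/d}$,
$n^{-1/2}\ln n$ and $n^{-1/2}$, according as $\alpha$ is below, at or above
$d/2$. The proof covers every $\alpha>0$, every bounded convex domain and every
distribution, and its constants are explicit. It uses Taylor's formula, the
Cauchy--Schwarz inequality and the variance of a sample mean. It needs no
symmetrization, sub-Gaussian bound, metric entropy, wavelets or Fourier
analysis.
\end{abstract}

\section{Introduction}\label{sec:intro}

The error made in replacing a distribution by the empirical measure of a sample
is often measured by the largest gap between sample means and expectations over
a class of test functions. For $n$ independent observations in a bounded subset
of $\R^d$, $d\ge3$, this gap is $O(n^{-1/d})$ over Lipschitz functions, a rate
that goes back to \citet{dudley}. Over very smooth functions it is
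$O(n^{-1/2})$. The main theorem of \citet[Theorem~4]{schreuder} connects the
two cases: over a H\"older ball of smoothness $\alpha$, the expected gap is
$O(n^{-(\frac{\alpha}{d}\wedge\frac12)})$, with an extra factor $\ln n$ if
$\alpha=d/2$.

Two routes to these rates are well established. The one taken by
\citet{schreuder} symmetrizes the process, applies a refined Dudley inequality,
and inserts the estimate of \citet{kt} for the entropy of H\"older balls; see
also \citet[Section~2.7]{vw}. The other is the decomposition method of
\citet{kloeckner}, who had obtained the same rates for distributions on a cube.
It is elementary for $\alpha\le1$, where step functions suffice. For larger
$\alpha$ it works with test functions defined on all of $\R^d$, and rests on
the construction of smooth compactly supported wavelets and on the decay of
wavelet coefficients. Two further works treat related statements.
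\citet{bl} use Fourier analysis for integer smoothness on the torus.
\citet[Theorem~14]{cb} combine Dudley's partitions with Taylor approximation,
and obtain $O(n^{-\alpha/d^*})$ for large $n$ and every $d^*$ strictly above an
intrinsic dimension of the distribution.

Here we prove the full theorem as follows. Replace a test function $h$ by a
Taylor polynomial on each dyadic cube of level $j$, and call the result $h_j$.
By the triangle inequality, $h_j-h_{j-1}$ has supremum norm $O(2^{-j\alpha})$.
It also lies in a linear space of dimension $O(2^{jd})$ which does not depend
on $h$. On the unit ball of \emph{any} $m$-dimensional space of bounded
functions, the empirical process has expected supremum at most $\sqrt{m/n}$.
Level $j$ therefore costs $O(2^{j(d/2-\alpha)}/\sqrt n)$, and the three rates
are the three behaviors of a geometric sum.

The works closest to this argument are those of \citet{kloeckner} and
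\citet{cb}, and the summation over scales is the one found in \citet{dudley}
and \citet{kloeckner}. The ingredients are classical as well. Local Taylor
polynomials are already used by \citet{kt}. The bound $\sqrt{m/n}$ is the
chi-square computation of model selection \citep[Chapter~7]{massart}.
Splitting into pieces of geometrically growing rank, each charged the square
root of its rank, is a standard device for $2$-summing operators
\citep{pietsch}. Our contribution is only the observation that these
ingredients suffice, because the dimension and the supremum norm are all that
must be known about an increment. No special basis is constructed, no
individual coefficient is estimated, the polynomials on neighboring cubes are
never compared, and $h$ is never extended beyond its domain.

Section~\ref{sec:holder} recalls the definitions and Taylor's inequality, and
Section~\ref{sec:tools} proves the two lemmas we need. The theorem is stated in
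Section~\ref{sec:main} and extended in Section~\ref{sec:ext}. The appendix
deduces both statements from the lemmas. None of the results cited above is
used in the proofs.

\subsection*{Notations}

For a multi-index $\bsk=(k_1,\dots,k_d)$, the symbols $|\bsk|$, $\bsk!$,
$u^{\bsk}$ and $D^{\bsk}$ have their usual meaning. Given $\alpha>0$, we write
$\ell$ for the integer such that $\ell<\alpha\le\ell+1$. The space $\R^d$
carries a fixed norm $\|\cdot\|$, and $|u|_1=\sum_i|u_i|$. We fix $\kappa>0$
such that
\begin{equation}\label{eq:kappa}
\|u\|<1\quad\text{and}\quad |u|_1<1\qquad\text{for all }u\in(-\kappa,\kappa)^d.
\end{equation}
For the Euclidean norm, or any $q$-norm with $1\le q\le\infty$, we take
$\kappa=1/d$. The set $\cX\subset\R^d$ is bounded and convex, with non-empty
interior, and $\|f\|_\infty=\sup_{\cX}|f|$. We denote by
$\lambda=\lambda_d(\cX^1)$ the Lebesgue measure of
$\cX^1=\{y:\inf_{x\in\cX}\|y-x\|<1\}$, and we set
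\[
K=\binom{\ell+d}{d}\kappa^{-d}.
\]
Finally, $a\wedge b=\min(a,b)$, $\log_2^+=\max(\log_2,0)$ and $1/0=+\infty$.

\section{A primer on H\"older classes and their metrics}\label{sec:holder}

\subsection{H\"older classes}

The H\"older ball $\cH^\alpha(L)$ consists of the $\ell$ times continuously
differentiable functions $h\colon\cX\to\R$ such that
\[
\max_{|\bsk|\le\ell}\|D^{\bsk}h\|_\infty
+\max_{|\bsk|=\ell}\,\sup_{x\ne y}
\frac{|D^{\bsk}h(x)-D^{\bsk}h(y)|}{\|x-y\|^{\alpha-\ell}}\le L,
\]
derivatives at boundary points being understood by continuity. Let
$T_xh(y)=\sum_{|\bsk|\le\ell}D^{\bsk}h(x)(y-x)^{\bsk}/\bsk!$ be the Taylor
polynomial of $h$ at $x$. We use only two properties of a function
$h\in\cH^\alpha(1)$, namely $\|h\|_\infty\le1$ and Taylor's inequality
\begin{equation}\label{eq:taylor}
|h(y)-T_xh(y)|\le|y-x|_1^{\ell}\,\|y-x\|^{\alpha-\ell},\qquad x,y\in\cX.
\end{equation}
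For $\ell=0$, this inequality is part of the definition. For $\ell\ge1$, we may
assume by continuity that $x$ and $y$ are interior points. Put $u=y-x$. The
Taylor--Lagrange formula on the segment $[x,y]$ provides $\theta\in(0,1)$ with
\[
h(y)-T_xh(y)=\sum_{|\bsk|=\ell}\frac{u^{\bsk}}{\bsk!}
\big(D^{\bsk}h(x+\theta u)-D^{\bsk}h(x)\big),
\]
and \eqref{eq:taylor} follows since
$\sum_{|\bsk|=\ell}|u^{\bsk}|/\bsk!=|u|_1^\ell/\ell!$.

\subsection{Integral probability metrics}

Write $Pf=\int f\,dP$. A class $\mathcal F$ of bounded measurable functions
defines the integral probability metric
$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|$. Let $X_1,\dots,X_n$ be
independent with common law $P$ on $\cX$, and let
$P_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. The empirical process is the random
linear form
\[
\Xn(f)=P_nf-Pf,\qquad\text{so that}\qquad
d_{\mathcal F}(P_n,P)=\sup_{f\in\mathcal F}|\Xn(f)|.
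\]
For $\mathcal F=\cH^\alpha(L)$ this is a supremum of continuous functions of
the sample, hence it is measurable.

\section{Empirical processes, dimension and piecewise polynomials}
\label{sec:tools}

The first lemma of this section contains all the probability in the proof, and
the second all the geometry.

\subsection{Empirical processes on a finite-dimensional space}

\begin{lem}\label{lem:dim}
Let $V$ be a linear space of bounded measurable functions, of finite dimension
$m$. There is a random variable $Z\ge0$ with $\E Z\le\sqrt{m/n}$ such that,
almost surely,
\[
|\Xn(v)|\le Z\,\|v\|_\infty\qquad\text{for all }v\in V.
\]
\end{lem}

\begin{proof}
By Gram--Schmidt, $V$ has a basis $e_1,\dots,e_m$ in which $e_1,\dots,e_r$ are
orthonormal in $L_2(P)$ and the remaining functions vanish $P$-almost
everywhere. Set $Z=\big(\sum_{k\le r}\Xn(e_k)^2\big)^{1/2}$. Almost surely
$\Xn(e_k)=0$ for all $k>r$. On this event, the Cauchy--Schwarz inequality gives,
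for every $v=\sum_k a_ke_k$,
\[
|\Xn(v)|\le Z\Big(\sum_{k\le r}a_k^2\Big)^{1/2}
=Z\,\|v\|_{L_2(P)}\le Z\,\|v\|_\infty .
\]
Moreover,
$(\E Z)^2\le\E Z^2=\frac1n\sum_{k\le r}\operatorname{Var}\big(e_k(X_1)\big)\le m/n$.
\end{proof}

The basis is orthonormal for the unknown law $P$ rather than for the Lebesgue
measure. This is why nothing has to be checked about its size, support or
regularity.

\subsection{Piecewise polynomials}

\begin{definition}
For an integer $j\ge0$, the \emph{cubes of level $j$} are the sets
$\kappa2^{-j}\big(z+[0,1)^d\big)$, $z\in\mathbb Z^d$. We denote by $V_j$ the
space of functions on $\cX$ that agree with a polynomial of degree at most
$\ell$ on $Q\cap\cX$, for each cube $Q$ of level $j$.
\end{definition}

No continuity is required across cubes. Each level refines the previous one,
so $V_0\subset V_1\subset\cdots$.

\begin{lem}\label{lem:approx}
For every $j\ge0$, we have $\dim V_j\le K\lambda\,2^{jd}$, and for every
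$h\in\cH^\alpha(1)$ there is $h_j\in V_j$ with
$\|h-h_j\|_\infty\le2^{-j\alpha}$.
\end{lem}

\begin{proof}
By \eqref{eq:kappa}, two points $x,y$ of the same cube of level $j$ satisfy
$\|y-x\|<2^{-j}$ and $|y-x|_1<2^{-j}$. The cubes that meet $\cX$ are therefore
disjoint subsets of $\cX^1$, and there are at most $\lambda\kappa^{-d}2^{jd}$
of them. Each contributes at most $\binom{\ell+d}{d}$ to the dimension. In each
such cube $Q$, pick $x\in Q\cap\cX$ and set $h_j=T_xh$ on $Q\cap\cX$. The error
bound is then \eqref{eq:taylor}.
\end{proof}

\section{Main result}\label{sec:main}

The following statement is Theorem~4 of \citet{schreuder}.

\begin{theorem}\label{thm:main}
Let $\cX\subset\R^d$ be bounded and convex with non-empty interior, and let
$\alpha,L>0$. If $P_n$ is the empirical measure of $n\ge2$ independent
observations from a probability distribution $P$ on $\cX$, then
\[
\E\big[d_{\cH^\alpha(L)}(P_n,P)\big]
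=\E\bigg[\sup_{h\in\cH^\alpha(L)}|\Xn(h)|\bigg]\le cL
\begin{cases}
n^{-\alpha/d}&\text{if }\alpha<d/2,\\
n^{-1/2}\ln n&\text{if }\alpha=d/2,\\
n^{-1/2}&\text{if }\alpha>d/2,
\end{cases}
\]
where $c$ depends only on $d$, $\alpha$ and $\lambda_d(\cX^1)$.
\end{theorem}

As in that paper, the rates come from a finite-sample inequality. With
$p=\frac{\alpha}{d}\wedge\frac12$, we show in Section~\ref{sec:proof} that, for
all $n\ge1$,
\begin{equation}\label{eq:finite}
\E\big[d_{\cH^\alpha(L)}(P_n,P)\big]\le
2^{1+\alpha}L\Big(\frac{K\lambda}{n}\Big)^{p}
\bigg[1+\min\bigg\{\frac{1}{1-2^{-|\alpha-d/2|}},\
\frac1d\log_2^+\frac{n}{K\lambda}\bigg\}\bigg].
\end{equation}
The dependence on $n$ and $\lambda$ is of the same form as in the finite-sample
bound of \citet{schreuder}. The unspecified entropy constant of that bound is
replaced by an explicit one, which is $K=\binom{\ell+d}{d}d^d$ for the Euclidean
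norm.

\begin{rem}
Two conventions are implicit in the original statement. First, $n=1$ must be
excluded when $\alpha=d/2$, since $\ln1=0$. In the other two regimes,
\eqref{eq:finite} covers $n=1$ too. Second, the norm on $\R^d$ is regarded as
fixed; here it affects $c$ through $\kappa$. No constant can serve all norms.
Indeed, let $P$ be uniform on $\cX=[0,1]$ and let $\|u\|=M|u|$ with $M\ge1$, so
that $1\le\lambda\le3$. The function
$h(x)=\frac12\max\{0,1-M\min_i|x-X_i|\}$ belongs to $\cH^1(1)$, and
$\Xn(h)\ge\frac12-\frac{n}{2M}$, which tends to $\frac12$ as $M\to\infty$.
\end{rem}

\section{Some extensions}\label{sec:ext}

Smoothness enters the proof only through Lemma~\ref{lem:approx}, and
independence only through the variance of a sample mean. The argument therefore
gives a more general statement.

\begin{theorem}\label{thm:ext}
Let $A,L,\alpha,s,\rho>0$. Let $X_1,\dots,X_n$ have common law $P$ on a
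measurable space, with $\operatorname{Var}(P_ng)\le\rho\,P(g^2)/n$ for every
bounded measurable $g$. Let $V_0\subset V_1\subset\cdots$ be linear spaces of
bounded measurable functions with $\dim V_j\le A2^{js}$. Let $\cH$ be a class
of measurable functions bounded by $L$ such that, for every $h\in\cH$ and
$j\ge1$, some $h_j\in V_j$ satisfies $\|h-h_j\|_\infty\le L2^{-j\alpha}$. Then
the (outer) expectation of $d_{\cH}(P_n,P)$ is at most the right-hand side of
\eqref{eq:finite}, with $K\lambda$ replaced by $\rho A$ and $d$ replaced by $s$,
including in the definition of $p$.
\end{theorem}

For example, pairwise independent observations satisfy the variance condition
with $\rho=1$, so Theorem~\ref{thm:main} holds for them with the same constant.
As a second example, suppose that $P$ is carried by a measurable set
$S\subset\cX$ which meets at most $B2^{js}$ cubes of level $j$, for every $j$.
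Restricting all functions to $S$, we may take $A=\binom{\ell+d}{d}B$. The three
rates then hold for $\cH^\alpha(L)$ with $s$ in place of $d$; see \citet{cb} for
bounds under weaker notions of dimension. Theorem~\ref{thm:ext} assumes
approximation by linear spaces, and we do not claim that it recovers the
separate extension of \citet[Theorem~5]{schreuder} to arbitrary classes of
polynomial entropy.

\section{Appendix: proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By homogeneity we take $L=1$. Put $t=K\lambda/n$. If $t>1$, then
\eqref{eq:finite} holds because its left-hand side is at most $2$. Otherwise,
let $J\ge0$ be the integer such that $2^J\le t^{-1/d}<2^{J+1}$.

For $h\in\cH^\alpha(1)$, set $h_0=0$ and take $h_1,\dots,h_J$ from
Lemma~\ref{lem:approx}, so that $\|h-h_j\|_\infty\le2^{-j\alpha}$ for
$0\le j\le J$. Then
\[
h=(h-h_J)+\sum_{j=1}^J(h_j-h_{j-1}),\qquad
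h_j-h_{j-1}\in V_j,\qquad
\|h_j-h_{j-1}\|_\infty\le2^{1+\alpha}\,2^{-j\alpha}.
\]
Let $Z_j$ be the random variable that Lemma~\ref{lem:dim} attaches to $V_j$. It
does not depend on $h$, and $\E Z_j\le\sqrt t\,2^{jd/2}$. Since
$|\Xn(h-h_J)|\le2\cdot2^{-J\alpha}$, we have almost surely
\[
\sup_{h\in\cH^\alpha(1)}|\Xn(h)|\le
2^{1+\alpha}\bigg(2^{-(J+1)\alpha}+\sum_{j=1}^J2^{-j\alpha}Z_j\bigg).
\]
Taking expectations and using $2^{-(J+1)\alpha}\le t^{\alpha/d}\le t^p$, we get
\[
\E\bigg[\sup_{h\in\cH^\alpha(1)}|\Xn(h)|\bigg]\le
2^{1+\alpha}\bigg(t^p+\sum_{j=1}^J\sqrt t\;2^{j(d/2-\alpha)}\bigg).
\]
Since $1\le2^j\le t^{-1/d}$, each term of the sum is at most $t^{1/2}$ if
$\alpha\ge d/2$ and at most $t^{\alpha/d}$ if $\alpha<d/2$. In both cases it is
at most $t^p$. There are $J\le\frac1d\log_2(1/t)$ terms and, read from the
largest, they form a geometric progression of ratio $2^{-|\alpha-d/2|}$. This
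proves \eqref{eq:finite}.

If $\alpha\ne d/2$, the first entry of the minimum in \eqref{eq:finite} gives
the theorem. If $\alpha=d/2$, the bracket in \eqref{eq:finite} is at most
$2\log_2n$, because $n\ge2$ and $K\lambda\ge\dim V_0\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

In the proof of Lemma~\ref{lem:dim}, independence is used only in the last line,
which becomes $\E Z^2=\sum_{k\le r}\operatorname{Var}(P_ne_k)\le\rho m/n$. Hence
$\E Z_j\le\sqrt t\,2^{js/2}$ with $t=\rho A/n$. The functions $h_j$ are provided
by assumption. The derivation of \eqref{eq:finite} above does not use that $d$
is an integer, so it applies with $s$ in place of $d$. \qed

\end{document}
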